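# Sharp finite sample FDR bounds for step down tests under martingale dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benditkis and Janssen proved that the step down test with critical values $\beta_i=\frac{i\alpha}{n+1-i(1-\alpha)}$ controls the false discovery rate (FDR) at level $\alpha$ under two assumptions: a super-martingale condition and positive regression dependence (PRDS). Without PRDS they obtained the bound $\alpha/(1-\alpha)$, provided that the martingale property holds given the false p-values. We show that in the latter model, and also for super-martingales, the FDR is at most $\alpha$. This constant is best possible for every number of false hypotheses. In the former model, with uniform true p-values, PRDS can be weakened to the non-negativity of $n$ sums of covariances, whereas with no such condition the FDR may tend to one. Finally we give new critical values, all strictly larger than the $\beta_i$. They control the FDR when the conditional super-martingale property holds on an interval, and also under basic independence. They exhaust the level up to an exponentially small term under Dirac uniform configurations whose proportion of true hypotheses stays above $\alpha$ by a fixed margin.

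## 1. Introduction

The linear step up test of Benjamini and Hochberg [4] controls the FDR under independence and under PRDS [5], but it uses only part of the level when many hypotheses are false. Gavrilov, Benjamini and Sarkar [10] proved that, under independence, the step down test given by

$$\beta_i=\frac{i\alpha}{n+1-i(1-\alpha)},\qquad 1\le i\le n,\quad 0<\alpha<1, \tag{1.1}$$

has FDR at most $\alpha$. These values follow the asymptotically optimal rejection curve of Finner et al. [8]. The simulations in [10] indicate that PRDS alone does not secure the level.

Benditkis and Janssen [3], see also [1], treated dependent p-values by martingale methods. We quote their results by the numbers of the arXiv version. Their main FDR result, Theorem 11, gives $\mathrm{FDR}\le\alpha$ under a super-martingale assumption together with PRDS. Their Theorem 14 needs no PRDS. It assumes the martingale property given the false p-values and yields $\mathrm{FDR}\le\alpha/(1-\alpha)$.

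This paper has three aims.

- We prove $\mathrm{FDR}\le\alpha$ under the assumption of their Theorem 14, weakened to super-martingales, and show that this is sharp. In particular, PRDS can be deleted from their Theorem 11 whenever the true p-values are independent of the false ones.
- For the filtration of their Theorem 11 we show that PRDS cannot simply be deleted. For uniform true p-values it can, however, be replaced by a much weaker covariance condition.
- We enlarge every one of the critical values (1.1), in a martingale model and in the independence model, and show that almost no room is then left.

Earlier work raised the first critical values to the Šidák value $1-(1-\alpha)^{1/n}$, see [3, Lemma 15] and [2], and [1, Chapter 4] for related enlargements. Critical values have also been calibrated numerically at extreme configurations, see Somerville [17] and Finner et al. [9]. For step down tests it is a delicate question whether such configurations are least favourable [16], and our proofs do not need an answer to it. Döhler et al. [6] extend the theorem of [10] to independent discrete tests with known null distributions. The recent uniform improvements of Goeman [11] and Ignatiadis et al. [13] concern the Benjamini–Hochberg test and its plug-in versions.

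Section 2 begins with a counterexample and then states the results: FDR control in Section 2.1, sharpness in Section 2.2 and the larger critical values in Section 2.3. The proofs are given in Section 3. The Appendix contains martingale models which violate PRDS.

**Basics.** Let $p_1,\dots,p_n\in[0,1]$ be p-values for hypotheses $H_1,\dots,H_n$. The true hypotheses are indexed by $I_0$ and the false ones by $I_1$, with $n_0=|I_0|\ge1$ and $n_1=|I_1|$. We speak briefly of true and false p-values. Put

$$V(t)=\sum_{i\in I_0}\mathbb I(p_i\le t),\qquad S(t)=\sum_{i\in I_1}\mathbb I(p_i\le t).$$

As in [3], we always assume $V(0)=0$ almost surely.

**Definition 1.** Let $0=\alpha_0<\alpha_1\le\dots\le\alpha_n<1$, and write $V_k=V(\alpha_k)$ and $S_k=S(\alpha_k)$. The step down (SD) test rejects the hypotheses with the $R$ smallest p-values, where

$$R=\max\{0\le k\le n:\ V_j+S_j\ge j\text{ for all }j\le k\}.$$

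Let $N=\min(R+1,n)$. The numbers of false and of correct rejections are $V=V_N$ and $S=S_N$, and $V+S=R$. We put $\mathrm{FDP}=V/\max(R,1)$ and $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$.

Note that $\{N\ge k\}=\{R\ge k-1\}$ for $1\le k\le n$. With the odds $\omega(t)=t/(1-t)$, the process studied in [3] is

$$M(t)=\frac{V(t)-n_0t}{1-t}=V(t)-(n_0-V(t))\,\omega(t). \tag{1.2}$$

For a set $T\subset[0,1)$ containing $0$, and for $t\in T$, let

$$\mathcal F_t=\sigma\big(\mathbb I(p_i\le s):\ i\le n,\ s\in T,\ s\le t\big),\qquad \mathcal F^f_t=\mathcal F_t\vee\sigma(p_i:\ i\in I_1).$$

The following assumptions will be used.

- **(D1)** $(M(t))_{t\in T}$ is a super-martingale for $(\mathcal F_t)_{t\in T}$.
- **(D1f)** $(M(t))_{t\in T}$ is a super-martingale for $(\mathcal F^f_t)_{t\in T}$.
- **(D2)** (PRDS) For each $i\in I_0$ and each bounded, coordinatewise non-decreasing $g$, the map $x\mapsto\mathbb E[g(p_1,\dots,p_n)\mid p_i=x]$ is non-decreasing.
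- **(BIA)** The true p-values are independent of each other and of the vector of false p-values, and $P(p_i\le t)\le t$ for all $t\in[0,1]$ and $i\in I_0$.

Since $M(t)=n_0-(n_0-V(t))(1+\omega(t))$, condition (D1f) says that for $s<t$ in $T$

$$\mathbb E[V(t)-V(s)\mid\mathcal F_s^f]\le(n_0-V(s))\,\frac{\omega(t)-\omega(s)}{1+\omega(t)}. \tag{1.3}$$

Condition (D1f) implies (D1). The two are equivalent if the vectors of true and false p-values are independent. We put $\beta_0=0$ and $T_\beta=\{\beta_0,\dots,\beta_n\}$.

The idea of the main proofs is as follows. We bound $1-\mathrm{FDP}$ from below by a multiple of a mixture of stopped exponential sub-martingales. The mixing law is the beta distribution with parameters $(1,S)$. It depends on the outcome of the test, so optional stopping does not apply directly. A single crossing property of the mixtures overcomes this difficulty.

## 2. Results for step down tests

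Assumption (D1) by itself gives no useful bound for the FDR. As in Su [18], the next example chooses the false p-values in response to the true ones. Here the choice must in addition be made without looking ahead.

**Example 2.** Let $n_0=n_1=m$, let $L\le m$ be a positive integer and put $J=\lfloor m/L\rfloor$. Let $\xi$ be a random time with hazard rate $m/(Lj(1-t))$ for $t\in(\beta_{j-1},\beta_j]$, $j\le J$, and let $\xi=\infty$ with the remaining probability.

If $\xi\in(\beta_{j-1},\beta_j]$, then $Lj$ true p-values, chosen at random, are set equal to $\xi$. The others are independent and uniform on $(\xi,1)$. If $\xi=\infty$, all true p-values are independent and uniform on $(\beta_J,1)$. The $j$-th false p-value equals $\beta_j$ if $j\le J$ and $\xi>\beta_j$, and it equals $1$ otherwise.

The indicators of the false p-values are adapted to the filtration of the true ones, and $V(t)$ has compensator $\int_0^t(m-V(s))(1-s)^{-1}ds$. Hence $M$ is an $(\mathcal F_t)$-martingale on $[0,1)$. By symmetry each true p-value is uniform.

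On $\{\xi\in(\beta_{j-1},\beta_j]\}$ the SD test given by (1.1) has $S=j-1$ and $V\ge Lj$. Since $m(\beta_j-\beta_{j-1})\ge m\alpha/(n+1)\ge\alpha/3$, we get

$$\mathrm{FDR}\ge\frac L{L+1}\Big(1-\exp\Big(-\frac\alpha{3L}\sum_{j=1}^J\frac1j\Big)\Big).$$

Let first $m\to\infty$ and then $L\to\infty$. This shows that the supremum of the FDR under (D1) is $1$, for every $\alpha$.

### 2.1. Control of the FDR without PRDS

For the SD test given by (1.1), let $R^{(i)}$ be the number of rejections after $p_i$ has been replaced by $1$. Define

$$C_k=\sum_{i\in I_0}\Big(P(p_i\le\beta_k,\ R^{(i)}\ge k)-\beta_k\,P(R^{(i)}\ge k)\Big),\qquad 1\le k\le n.$$

- **(D3)** $C_k\ge0$ for $k=1,\dots,n$.

**Theorem 3.** *Consider the SD test with critical values (1.1), and let $T=T_\beta$.*

*(a) Under (D1f) we have $\mathrm{FDR}\le\alpha$.*

*(b) Under (D1) we have*

$$\mathrm{FDR}\le\alpha-\sum_{k=1}^n\frac{C_k}{k(k+1)(1-\beta_k)}.$$

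*In particular, (D1) and (D3) imply $\mathrm{FDR}\le\alpha$.*

**Remark 4.**

(a) Part (a) lowers the FDR bound $\alpha/(1-\alpha)$ of [3, Theorem 14] to $\alpha$ and extends it from martingales to super-martingales. It involves no positive dependence assumption.

(b) Suppose that $P(p_i\le\beta_k)=\beta_k$ for all $i\in I_0$ and all $k$. This is automatic if $M$ is a martingale and each true p-value is stochastically at least uniform. Then

$$C_k=\sum_{i\in I_0}\operatorname{Cov}\big(\mathbb I(p_i\le\beta_k),\ \mathbb I(R^{(i)}\ge k)\big).$$

The event $\{R^{(i)}\ge k\}$ is a decreasing event of the p-values other than $p_i$. Thus (D3) follows from positive quadrant dependence, in the sense of Lehmann [15], of each pair $(p_i,-R^{(i)})$. That property follows from (D2), and also from association in the sense of Esary et al. [7]. Hence part (b) contains the martingale case of [3, Theorem 11]. By Example 13 it is strictly more general.

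(c) For strictly conservative true p-values, (D2) need not imply (D3). If (D1f) fails as well, then Theorem 3 does not replace [3, Theorem 11].

### 2.2. Sharpness under Dirac martingale configurations

The constant in Theorem 3(a) cannot be lowered, even when the number of false hypotheses is known.

**Theorem 5.** *Fix $n_1\ge0$. For each $n>n_1$ there is a model in which all false p-values are $0$, all true p-values are uniform and $M$ is an $(\mathcal F^f_t)$-martingale on $T_\beta$, such that the SD test given by (1.1) satisfies $\mathrm{FDR}\to\alpha$ as $n\to\infty$.*

These models are negatively dependent. As long as the test runs, at most one true p-value falls between two consecutive critical values.

### 2.3. Improvement of all critical values

If the super-martingale property holds on an interval rather than on a grid, larger critical values become available. Let $B_t$ be binomial with parameters $n$ and $t\in(0,1)$, and put

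$$\rho_i(t)=\frac{P(B_t\ge i)}{P(B_t\ge i-1)},\qquad 1\le i\le n.$$

**Lemma 6.** *Each $\rho_i$ is a strictly increasing bijection of $(0,1)$. The solutions $\gamma_i$ of*

$$\rho_i(\gamma_i)=\alpha \tag{2.1}$$

*satisfy $\gamma_1<\dots<\gamma_n$ and*

$$\omega(\beta_i)<\omega(\gamma_i)\le\frac{\omega(\beta_i)}{1-\alpha},\qquad 1\le i\le n.$$

*Moreover, $\gamma_1=1-(1-\alpha)^{1/n}$ and $\gamma_n=n\alpha/(n\alpha+1-\alpha)$.*

**Theorem 7.** *Consider an SD test with arbitrary critical values $0<\alpha_1\le\dots\le\alpha_n<1$. Assume either (D1f) with $T=[0,\alpha_n]$, or (BIA). Then*

$$\mathrm{FDR}\le\max_{1\le i\le n}\rho_i(\alpha_i).$$

*In particular, $\mathrm{FDR}\le\alpha$ whenever $\alpha_i\le\gamma_i$ for all $i$.*

**Remark 8.**

(a) The test with critical values $\gamma_i$ rejects every hypothesis rejected by the test of Gavrilov et al. It also dominates the test with critical values $\max(\beta_i,1-(1-\alpha)^{1/n})$ from [3, Lemma 15]. For $n=3$ and $\alpha=1/4$, the values $(\beta_i)\approx(0.077,\,0.200,\,0.429)$ become $(\gamma_i)\approx(0.091,\,0.232,\,0.500)$. By Lemma 6 the gain is small when $\alpha$ is small.

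(b) The interval in Theorem 7 cannot be replaced by the grid $\{0,\gamma_1,\dots,\gamma_n\}$. Take $n=n_0\ge2$. Let $V(\gamma_1)$ have mean $n\gamma_1$ and take only the values $\lfloor n\gamma_1\rfloor$ and $\lceil n\gamma_1\rceil$. Let the remaining p-values be independent and uniform on $(\gamma_1,1)$. Then $M$ is a martingale on the grid, but $\mathrm{FDR}=\min(1,n\gamma_1)>\alpha$.

(c) We do not decide whether the $\gamma_i$ control the FDR under (D1) on an interval together with (D2).

In the Dirac uniform configuration $\mathrm{DU}(n_1)$, the false p-values are $0$ and the true ones are independent and uniform. There the FDR of the new test has a simple form, which shows that further enlargements can have almost no effect.

**Theorem 9.** *Consider the SD test with critical values $\gamma_i$ under $\mathrm{DU}(n_1)$, $0\le n_1<n$.*

*(a) We have*
$$\mathrm{FDR}=\alpha-\alpha\,\frac{n_1}n\,P(R=n).$$

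*(b) For each $\varepsilon\in(0,1-\alpha]$ there is $c>0$ such that, for all large $n$, we have $P(R=n)\le e^{-cn}$ whenever $n_0\ge(\alpha+\varepsilon)n$.*

*(c) Let $n_1\ge1$. Suppose that another multiple test, of any form, always makes all rejections of this SD test and has $\mathrm{FDR}\le\alpha$ under $\mathrm{DU}(n_1)$. Then the two tests differ with probability at most $\alpha n\,P(R=n)$ under $\mathrm{DU}(n_1)$.*

## 3. Proofs and technical results

Theorems 3(a), 7 and 9 share the following construction. For $s\ge1$ let $\mu_s$ be the distribution on $[0,1]$ with density $s(1-u)^{s-1}$. Let $\mu_0$ be the point mass at $1$. We use the convention $0^0=1$.

Let $x_k:[0,1]\to[1,\infty)$, $0\le k\le n$, be non-decreasing functions with $x_0\equiv1$. They will be chosen later. For integers $0\le v\le n_0$ and $s\ge0$ put

$$z_k(u,v)=(1-u)^v\,x_k(u)^{n_0-v},\qquad G_s(k,v)=\int z_k(u,v)\,\mu_s(du),\qquad Y=G_S(N,V).$$

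Further, put

$$K_r=\int x_{r+1}(u)^{n-r}\,\mu_r(du)\quad(0\le r<n),\qquad K_n=1.$$

**Lemma 10.** *We have $Y\le(1-\mathrm{FDP})K_R$, with equality if $S=n_1$. Consequently, $\mathbb E[Y]\ge1$ implies*

$$\mathrm{FDR}\le1-\frac1{\max_{r<n}K_r}. \tag{3.1}$$

*Proof.* If $S=0<R$, both sides of the first inequality vanish. If $R=0$, then $Y=x_1(1)^{n_0}\le x_1(1)^n=K_0$, with equality if $n_1=0$. If $S\ge1$, then

$$Y=S\int_0^1(1-u)^{R-1}x_N(u)^{n_0-V}du=\frac SR\int x_N(u)^{n_0-V}\mu_R(du).$$

Here $S/R=1-\mathrm{FDP}$. Also $0\le n_0-V\le n-R$, with equality on the right if $S=n_1$. This proves the first assertion. Since all $K_r\ge1=K_n$, taking expectations gives (3.1). ∎

The next lemma is an elementary case of the variation diminishing principle, see Karlin [14].

**Lemma 11.** *Let $s<s'$ and $0\le b\le v\le n_0$. If $G_s(k,b)\le G_{s'}(k,b)$, then $G_s(k,v)\le G_{s'}(k,v)$.*

*Proof.* Put $\nu=\mu_s-\mu_{s'}$. There is $u_0\in(0,1]$ such that $\nu$ is non-positive on $[0,u_0)$ and non-negative on $[u_0,1]$. For $s=0$ take $u_0=1$. For $s\ge1$ use that the density ratio $(s'/s)(1-u)^{s'-s}$ decreases from $s'/s>1$ to $0$.

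The function $g(u)=((1-u)/x_k(u))^{v-b}$ is non-negative and non-increasing, and $z_k(u,v)=g(u)z_k(u,b)$. Hence

$$\int z_k(u,v)\,\nu(du)\le g(u_0)\int z_k(u,b)\,\nu(du)\le0.\qquad∎$$

**Lemma 12.** *Let $T$ contain $\alpha_0,\dots,\alpha_n$ and write $\mathcal H_k=\mathcal F^f_{\alpha_k}$. Suppose that for all $u\in[0,1]$ and $1\le k\le n$*

$$\mathbb E[z_k(u,V_k)\mid\mathcal H_{k-1}]\ge z_{k-1}(u,V_{k-1})\quad\text{a.s. on }\{N\ge k\}. \tag{3.2}$$

*Then $\mathbb E[Y]\ge1$.*

*Proof.* The vector $(S_1,\dots,S_n)$ is $\mathcal H_0$-measurable and takes finitely many values. After conditioning we may assume that it is deterministic. By Fubini's theorem, (3.2) gives for every fixed $s$

$$\mathbb E[G_s(k,V_k)\mid\mathcal H_{k-1}]\ge G_s(k-1,V_{k-1})\quad\text{on }\{N\ge k\}. \tag{3.3}$$

Put $b_k=k-1-S_k$ for $1\le k<n$. On $\{N\ge k\}$ we have $V_k\ge b_k$, and $N=k$ holds exactly when $V_k=b_k$.

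Define deterministic integers $s_n,\dots,s_1$ backwards, starting with $s_n=S_n$. For $k<n$ put $s_k=S_k$ if

$$0\le b_k\le n_0\quad\text{and}\quad G_{S_k}(k,b_k)<G_{s_{k+1}}(k,b_k). \tag{3.4}$$

Otherwise put $s_k=s_{k+1}$. Since $(S_k)$ is non-decreasing, $s_k\ge S_k$ for all $k$. In particular $s_{k+1}>S_k$ whenever (3.4) holds. We obtain

$$G_{S_k}(k,b_k)\ge G_{s_k}(k,b_k)\qquad\text{if }0\le b_k\le n_0, \tag{3.5}$$

$$G_{s_{k+1}}(k,v)\ge G_{s_k}(k,v)\qquad\text{if }\max(b_k,0)\le v\le n_0. \tag{3.6}$$

Indeed, if (3.4) holds, then (3.5) is an equality and (3.6) follows from Lemma 11. If (3.4) fails, then (3.5) is immediate and (3.6) is an equality.

We now show by backward induction that

$$\mathbb E[Y\mid\mathcal H_k]\ge G_{s_k}(k,V_k)\quad\text{on }\{N\ge k\}. \tag{3.7}$$

For $k=n$ this is an equality. Let $k<n$. On $\{N=k\}$ we have $V_k=b_k$ and $Y=G_{S_k}(k,b_k)$, so (3.5) applies. On $\{N\ge k+1\}\in\mathcal H_k$, the induction hypothesis, (3.3) and (3.6) give in turn

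$$\mathbb E[Y\mid\mathcal H_k]\ge\mathbb E[G_{s_{k+1}}(k+1,V_{k+1})\mid\mathcal H_k]\ge G_{s_{k+1}}(k,V_k)\ge G_{s_k}(k,V_k).$$

This proves (3.7). Finally, (3.7) and (3.3) with $k=1$ yield $\mathbb E[Y]\ge G_{s_1}(0,0)=1$. ∎

**Proof of Theorem 3(a).** Write $\omega_k=\omega(\beta_k)=k\alpha/(n+1-k)$. Choose

$$x_k(u)=e^{\kappa\omega_k},\qquad\text{where }\kappa=\kappa(u)=-\frac1\alpha\log(1-\alpha u)\ge u.$$

Then $x_{r+1}(u)^{n-r}=(1-\alpha u)^{-r-1}$. Hence $K_0=1/(1-\alpha)$, and for $1\le r<n$

$$K_r=\int_0^1\frac{r(1-u)^{r-1}}{(1-\alpha u)^{r+1}}\,du=\Big[-\frac1{1-\alpha}\Big(\frac{1-u}{1-\alpha u}\Big)^r\Big]_0^1=\frac1{1-\alpha}.$$

By Lemmas 10 and 12 it remains to verify (3.2). Fix $u$ and $k$ and put

$$m=n_0-V_{k-1},\qquad D=V_k-V_{k-1},\qquad h_k=\frac{\omega_k-\omega_{k-1}}{1+\omega_k},\qquad\lambda=mh_k.$$

By (1.3), $\mathbb E[D\mid\mathcal H_{k-1}]\le\lambda$. On $\{N\ge k\}$ at most $n+1-k$ p-values exceed $\beta_{k-1}$, so $m\le n+1-k$. A direct calculation gives $\omega_k-\omega_{k-1}=(\alpha+\omega_k)/(n+2-k)$. Therefore

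$$\lambda\le q:=\frac{\alpha+\omega_k}{1+\omega_k}<1\quad\text{on }\{N\ge k\}. \tag{3.8}$$

Let $y=(1-u)e^{-\kappa\omega_k}\in[0,1]$. Then

$$z_k(u,V_k)=z_{k-1}(u,V_{k-1})\,e^{\kappa(1+\omega_k)\lambda}\,y^D.$$

Because $D$ is a non-negative integer, $y^D\ge1-D(1-y)$. Thus (3.2) follows once we show

$$1-\lambda(1-y)\ge e^{-\kappa(1+\omega_k)\lambda}\qquad\text{for }0\le\lambda\le q. \tag{3.9}$$

The left side is affine in $\lambda$, the right side is convex, and they agree at $\lambda=0$. It is therefore enough to check $\lambda=q$. Using $e^{\kappa\omega_k}\ge1+u\omega_k$ and $q-(1-q)\omega_k=\alpha$, we get

$$e^{\kappa\omega_k}(1-q+qy)\ge(1-q)(1+u\omega_k)+q(1-u)=1-\alpha u=e^{-\kappa\alpha}.$$

Since $(1+\omega_k)q=\alpha+\omega_k$, this is (3.9) at $\lambda=q$. ∎

**Proof of Theorem 3(b).** We start from the stopped process used in [3], and combine it with a leave-one-out comparison in the manner of [10]. Write $M_k=M(\beta_k)$ and $w_k=1/(k(k+1))$.

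If $R<n$, then $(n_0-V)\omega(\beta_N)\le(n-R)\omega(\beta_{R+1})=\alpha(R+1)$. If $R=n$, then $V=n_0$. In both cases (1.2) gives $V\le M_N+\alpha(R+1)$. Since $1/k=1/(k+1)+w_k$, it follows that

$$\mathrm{FDR}\le\alpha+\mathbb E\Big[\frac{M_N}{R+1}\Big]+\sum_{k=1}^nw_k\,\mathbb E[V\,\mathbb I(R=k)]. \tag{3.10}$$

By (D1), $d_j:=\mathbb E[(M_j-M_{j-1})\mathbb I(R\ge j-1)]\le0$ for $1\le j\le n$. As $M_0=0$, we have

$$\mathbb E[M_N]=\sum_{j=1}^nd_j,\qquad\mathbb E[M_N\mathbb I(R\ge k)]=\mathbb E[M_k\mathbb I(R\ge k)]+\sum_{j>k}d_j.$$

Now use $1/(R+1)=1-\sum_kw_k\mathbb I(R\ge k)$ and $1-\sum_{k<j}w_k=1/j$. This yields

$$\mathbb E\Big[\frac{M_N}{R+1}\Big]=\sum_{j=1}^n\frac{d_j}j-\sum_{k=1}^nw_k\,\mathbb E[M_k\mathbb I(R\ge k)]\le-\sum_{k=1}^nw_k\,\mathbb E[M_k\mathbb I(R\ge k)]. \tag{3.11}$$

We have $R^{(i)}\le R$, and $R^{(i)}<k\le R$ forces $p_i\le\beta_k$. In the $i$-th summand of $M_k=\sum_{i\in I_0}(\mathbb I(p_i\le\beta_k)-\beta_k)/(1-\beta_k)$, split $\{R\ge k\}$ into $\{R^{(i)}\ge k\}$ and $\{R^{(i)}<k\le R\}$. This gives

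$$\mathbb E[M_k\mathbb I(R\ge k)]=\frac{C_k}{1-\beta_k}+\sum_{i\in I_0}P(R^{(i)}<k\le R).$$

If $R=k$, exactly $k$ p-values are at most $\beta_k$, and $V$ of them are true. Replacing any one of them by $1$ leads to fewer than $k$ rejections. Hence

$$\mathbb E[M_k\mathbb I(R\ge k)]\ge\frac{C_k}{1-\beta_k}+\mathbb E[V\,\mathbb I(R=k)].$$

Insert this in (3.11) and the result in (3.10). The terms $\mathbb E[V\,\mathbb I(R=k)]$ cancel, and the assertion follows. ∎

**Proof of Theorem 5.** Set the false p-values equal to $0$. We place the true ones in steps $k=1,\dots,n$. At step $k$ there are $m=n_0-V_{k-1}$ of them left, and it is already determined whether $N\ge k$.

If $N\ge k$, draw $D_k$ from the Bernoulli distribution with mean $mh_k$, which is possible by (3.8). Otherwise draw $D_k$ from the binomial distribution with parameters $m$ and $h_k$. Choose $D_k$ of the $m$ remaining p-values at random and distribute them uniformly on $(\beta_{k-1},\beta_k]$. Those left after step $n$ are uniform on $(\beta_n,1]$.

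By construction (1.3) holds with equality on $T_\beta$. Each remaining p-value is chosen at step $k$ with conditional probability $h_k=(\beta_k-\beta_{k-1})/(1-\beta_{k-1})$. Hence each true p-value is uniform.

Write $s=n_1$. We have $R\ge k$ if and only if at most $s$ of $D_1,\dots,D_k$ are zero. For fixed $k$ we have $n_0-k\le m\le n_0$ on $\{N\ge k\}$, and $nh_k\to\alpha$. So $V$ converges in distribution to the number $W$ of successes before the $(s+1)$-th failure in independent trials with success probability $\alpha$.

For $s=0$ this gives $\mathrm{FDR}\to P(W\ge1)=\alpha$. For $s\ge1$ it gives

$$1-\mathrm{FDR}\to\sum_{v\ge0}\frac s{v+s}\binom{v+s}v\alpha^v(1-\alpha)^{s+1}=(1-\alpha)\sum_{v\ge0}\binom{v+s-1}v\alpha^v(1-\alpha)^s=1-\alpha.$$

The last calculation is Haldane's identity for inverse sampling [12]. ∎

**Proof of Lemma 6.** For $0\le r<n$ we have

$$Q_r(t):=\frac1{1-\rho_{r+1}(t)}=\frac{P(B_t\ge r)}{P(B_t=r)}=\sum_{j=0}^{n-r}\ \prod_{l=0}^{j-1}\frac{(n-r-l)\,\omega(t)}{r+1+l}. \tag{3.12}$$

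This expression increases continuously and strictly from $1$ to $\infty$ in $t$, and it decreases strictly in $r$. Hence $\gamma_{r+1}$ is the unique solution of $Q_r(t)=1/(1-\alpha)$, and it increases strictly in $r$.

At $t=\beta_{r+1}$ every factor in (3.12) is at most $\alpha$. So $Q_r(\beta_{r+1})\le\sum_{j\le n-r}\alpha^j<1/(1-\alpha)$, which gives $\gamma_{r+1}>\beta_{r+1}$. The first two terms of (3.12) show that $Q_r(t)\ge1+\alpha\,\omega(t)/\omega(\beta_{r+1})$, which gives the upper bound. The formulas for $\gamma_1$ and $\gamma_n$ follow from $Q_0(t)=(1-t)^{-n}$ and $Q_{n-1}(t)=1+\omega(t)/n$. ∎

**Proof of Theorem 7.** This time choose

$$x_k(u)=1+u\,\omega(\alpha_k). \tag{3.13}$$

Since $\int u^j\mu_r(du)=j!\,r!/(r+j)!$, the binomial theorem and (3.12) give $K_r=Q_r(\alpha_{r+1})$ for $r<n$. Thus (3.1) is the asserted bound. It remains to prove $\mathbb E[Y]\ge1$ in each of the two models.

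*Case 1: (D1f) holds on $[0,\alpha_n]$.* Fix $u$ and put $Z(t)=(1-u)^{V(t)}(1+u\omega(t))^{n_0-V(t)}$. By Lemma 12 it suffices to show that $Z$ is a sub-martingale.

First let $s<t$ be so close that $\Delta=\omega(t)-\omega(s)<1/n$. Put

$$m=n_0-V(s),\qquad y=\frac{1-u}{1+u\omega(t)},\qquad\delta=\frac{u\Delta}{1+u\omega(t)}\le\Delta.$$

Then $Z(t)=Z(s)(1-\delta)^{-m}y^{V(t)-V(s)}$ and $(1-y)\Delta/(1+\omega(t))=\delta$. By (1.3) and the inequality $y^d\ge1-d(1-y)$ for integers $d\ge0$,

$$\mathbb E[Z(t)\mid\mathcal F^f_s]\ge Z(s)(1-\delta)^{-m}(1-m\delta)\ge Z(s)(1+m\delta)(1-m\delta)\ge Z(s)(1-n^2\Delta^2).$$

For general $s<t$, divide $[s,t]$ into $\ell>n\Delta$ pieces with equal increments of $\omega$. Iterating the last bound gives

$$\mathbb E[Z(t)\mid\mathcal F^f_s]\ge Z(s)\,(1-n^2\Delta^2/\ell^2)^\ell.$$

The factor tends to $1$ as $\ell\to\infty$, so $Z$ is a sub-martingale.

*Case 2: (BIA) holds.* Conservative p-values need not satisfy (1.3), so we use a change of measure instead. Condition on the false p-values, and let $F_i$ be the distribution function of $p_i$, $i\in I_0$. Let $P_u$ be the law obtained when each true p-value is, independently and with probability $u$, replaced by $1$.

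On the $\sigma$-field generated by $\mathbb I(p_i\le\alpha_j)$, $i\in I_0$, $j\le k$, the density of $P_u$ with respect to $P$ is

$$(1-u)^{V_k}\prod_{i\in I_0:\ p_i>\alpha_k}\big(1+u\,\omega(F_i(\alpha_k))\big)\le z_k(u,V_k). \tag{3.14}$$

The event $\{N=k,\,S=s\}$ belongs to this $\sigma$-field. Summing over $k$, we obtain

$$\mathbb E[z_N(u,V)\,\mathbb I(S=s)]\ge P_u(S=s).$$

Put $A_s(u)=P_u(S\ge s)$, so that $A_0\equiv1$ and $A_{n_1+1}\equiv0$. Then

$$\mathbb E[Y]\ge\sum_{s=0}^{n_1}\int(A_s-A_{s+1})\,d\mu_s=1+\sum_{s=1}^{n_1}\Big(\int A_s\,d\mu_s-\int A_s\,d\mu_{s-1}\Big). \tag{3.15}$$

Raising true p-values cannot increase $N$, and hence cannot increase $S$. So each $A_s$ is non-increasing. Moreover, $\mu_s$ is stochastically smaller than $\mu_{s-1}$. Every bracket in (3.15) is therefore non-negative. ∎

**Proof of Theorem 9.** (a) Use (3.13) with $\alpha_k=\gamma_k$. Then $K_r=1/(1-\alpha)$ for $r<n$. Under $\mathrm{DU}(n_1)$ there is equality in (3.14), and $S=n_1$ holds under every $P_u$. Hence $\mathbb E[Y]=1$. The equality case of Lemma 10 gives

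$$1-\alpha=(1-\alpha)\,\mathbb E[(1-\mathrm{FDP})K_R]=1-\mathrm{FDR}-\alpha\,\frac{n_1}n\,P(R=n).$$

(b) Choose $a\in(\alpha,\alpha+\varepsilon)$, and then $\theta\in(0,1)$ with $1-\theta+a\theta<\alpha+\varepsilon$. Define $t$ by $\omega(t)=a\theta/(1-\theta)$, and let $r=\lfloor\theta n\rfloor$. As $n\to\infty$, the $j$-th term of (3.12) tends to $a^j$. By Fatou's lemma, $\liminf Q_r(t)\ge1/(1-a)>1/(1-\alpha)$. Hence $\gamma_{r+1}\le t$ for all large $n$.

For such $n$, the event $\{R=n\}$ implies that at most $n-r-1\le(1-\theta)n$ true p-values exceed $t$. The number of these p-values is binomial with $n_0\le n$ trials and mean

$$n_0(1-t)\ge\frac{(\alpha+\varepsilon)(1-\theta)}{1-\theta+a\theta}\,n=(1-\theta+\eta)\,n,$$

where $\eta>0$ does not depend on $n$ or $n_0$. Hoeffding's inequality gives $P(R=n)\le e^{-2\eta^2n}$.

(c) Let the other test make $R'\ge R$ rejections. Both tests reject all false hypotheses, so their false discovery proportions differ by $n_1(1/R-1/R')$. This is at least $n_1/n^2$ when $R'\ne R$. By (a),

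$$\frac{n_1}{n^2}\,P(R'\ne R)\le\alpha\,\frac{n_1}n\,P(R=n).\qquad∎$$

## Appendix. Martingale models without PRDS

The models in the proof of Theorem 5 satisfy (D1f) on $T_\beta$. For $n_0\ge2$ they violate (D2), because the events $\{p_i\le\beta_1\}$, $i\in I_0$, are disjoint. The next example works on the whole interval. It is an instance of the switching device mentioned in the Appendix of [3].

**Example 13.** Let $U_1,U_2$ be independent and uniform, and fix $\eta\in(0,1)$. Put $X_1=U_1$. Put $X_2=U_1$ if $\min(U_1,U_2)>\eta$, and $X_2=U_2$ otherwise.

Up to time $\eta$ the two coordinates behave like independent uniform variables. Given that history, each coordinate above $\eta$ is uniform on $(\eta,1)$, and the two coincide if both exceed $\eta$. Hence both $X_i$ are uniform, and both processes $(\mathbb I(X_i\le t)-t)/(1-t)$ are martingales on $[0,1)$ for the joint filtration.

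For $\eta<y<1$ we have

$$P(X_2>y\mid X_1=x)=\begin{cases}1-y,&x\le\eta,\\0,&\eta<x\le y.\end{cases}$$

So the pair is not PRDS. The weaker form of PRDS, in which one conditions on $X_1\le x$, fails as well.

The pair is nevertheless positively quadrant dependent. Indeed, $P(X_1>s,X_2>t)$ equals $(1-s)(1-t)$ if $\min(s,t)\le\eta$. Otherwise it equals $(1-\eta)(1-\max(s,t))\ge(1-s)(1-t)$.

(a) Take independent copies of this pair as true p-values, together with arbitrary false p-values independent of them. Then (D1f) holds on $[0,1)$ and (D2) fails. Theorems 3(a) and 7 apply.

(b) Take independent copies of $(X_1,\min(X_2,U_3))$, where $U_3$ is a further independent uniform variable. Let the first coordinates be the true p-values and the second coordinates the false ones. The false p-values now depend on the true ones. Condition (D1) holds, since it holds for the larger filtration generated by all copies of $X_1,X_2,U_3$, and (D2) fails as before. Conditioning on the other pairs and on $U_3$ shows that each covariance in Remark 4(b) is non-negative. Thus Theorem 3(b) gives $\mathrm{FDR}\le\alpha$.
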